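# THE CRITICAL DISCOUNT RATE IN AN INVESTMENT-CONSUMPTION MODEL WITH TRANSACTION COSTS AND MANY INDEPENDENT ASSETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor with utility $c^\gamma/\gamma$, $0<\gamma<1$, trades a bank account and $n$ independent log-normal stocks with identical coefficients and positive excess return. Trading costs are proportional and do not depend on $n$. Borrowing and short sales are limited only by solvency. The value function is finite above a critical discount rate $\delta_n$ and infinite below it. Without costs, $\delta_n$ grows linearly in $n$. We prove that with costs it has an explicit finite limit $\delta_\infty$, and that the speed of convergence undergoes a transition. Let $\beta$ be twice the excess return divided by the product of the variance and the round-trip cost. Then $\delta_\infty-\delta_n$ is of order $(\log n)/n$ if $\beta>1$, $(\log n)^2/n$ if $\beta=1$, and $n^{-\beta}$ if $\beta<1$. For $\beta>1$ we obtain the exact constant.

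**Key words.** portfolio selection, transaction costs, well-posedness, leverage, diversification, Pareto law.

**AMS subject classifications.** 91G10, 93E20, 49L20, 60J60

## 1. Introduction.

We study how much can be gained from diversification when each trade is charged in proportion to its size. The model is that of Akian, Menaldi and Sulem [1]. An investor holds cash and $n$ independent stocks, must stay solvent, and maximizes the discounted power utility of consumption. In [1] the discount rate is assumed to exceed the threshold of the frictionless problem. That threshold contains the sum of the $n$ squared Sharpe ratios, so for stocks of equal quality the assumption fails once $n$ is large. We ask how the true threshold $\delta_n$ behaves as $n\to\infty$, the costs being fixed.

For one stock, the optimal policy was found by Davis and Norman [6] and studied further by Shreve and Soner [15]. Choi, Sîrbu and Žitković [5] and Hobson, Tse and Zhu [10] give necessary and sufficient conditions for a finite value. A second, freely traded stock is allowed in [11]. For two costly stocks, Jeon, Kim and Oh [12, Theorem 2.1] identify the threshold with an optimal growth exponent. Possamaï, Soner and Touzi [14] treat a fixed number of stocks with vanishing costs. Liu [13] separates the problem for uncorrelated stocks under exponential utility. Guasoni and Mayerhofer [9] observe that solvency bounds leverage by the inverse of the spread, and show that with one stock and a small spread even a risk-neutral investor stays far below this bound. The deterministic model with two rates of return is solved by Shreve, Soner and Xu [16]. We know of no earlier result on the asymptotics of $\delta_n$.

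We consider identical independent stocks and $0<\gamma<1$. Let $a$ be the excess return, $\sigma$ the volatility, $\nu$ the round-trip cost, and $\beta=2a/(\nu\sigma^2)$. We prove that $\delta_n$ tends to $\delta_\infty=\gamma(r+a+a/\nu)$, and that

$$\delta_\infty-\delta_n\ \begin{cases}\ \sim\ \gamma\,\dfrac{(1+\nu)\sigma^2}{\nu^2}\,\dfrac{\beta^2}{\beta^2-1}\,\dfrac{\log n}{n}&\text{if }\beta>1,\\[2mm] \ \asymp\ (\log n)^2/n&\text{if }\beta=1,\\[1mm] \ \asymp\ n^{-\beta}&\text{if }\beta<1.\end{cases}$$

Here $\asymp$ means that the ratio stays between two positive constants for large $n$.

The mechanism is the following. With many stocks the investor can approach the leverage bound, but must keep a cushion against insolvency. For $\beta>1$ the cushion is of order $H\log(1/H)$, where $H$ is the sum of the squared portfolio weights. Sales are expensive, so $H$ is kept small by directing new purchases to the smallest holdings. The weights then follow a Pareto law of index $1+\beta$, whose second moment is finite only for $\beta>1$.

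Several ingredients of this picture are known in other settings. Multiplicative growth with a floor or with redistribution produces Pareto laws; see Gabaix [7], Bouchaud and Mézard [4], and Banner, Fernholz and Karatzas [2]. The effect of heavy tails on diversification and growth is discussed by Gabaix [8] and Bouchaud [3]. In our problem the dynamics of the weights is chosen by the investor, and the bounds must hold for all admissible policies.

The model is set out in §2. In §3 we state the theorems and reduce them to two propositions. Suitable coordinates are introduced in §4. We construct supersolutions in §5 and a nearly optimal policy in §6. The problem without consumption is treated in §7.

## 2. Formulation of the problem.

Let $W_1,W_2,\dots$ be independent Wiener processes for a filtration satisfying the usual conditions. The amounts $s_0$ in cash and $s_1,\dots,s_n$ in the stocks obey

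$$\begin{cases}ds_0=(rs_0-c)\,dt+\sum_{i=1}^n\big(-(1+\lambda)\,d\mathcal L_i+(1-\mu)\,d\mathcal M_i\big),\\ ds_i=\alpha s_i\,dt+\sigma s_i\,dW_i+d\mathcal L_i-d\mathcal M_i,\end{cases}\tag{1}$$

with $s(0^-)=x$. The consumption $c\ge0$ is progressively measurable and locally integrable. The purchases $\mathcal L_i$ and sales $\mathcal M_i$ are adapted, right-continuous, nondecreasing and null at $0^-$. A policy is admissible if $\mathcal W(s(t))\ge0$ for all $t$, where

$$\mathcal W(x)=x_0+\sum_{i=1}^n\min\big((1-\mu)x_i,(1+\lambda)x_i\big).$$

For a discount rate $\delta>0$, the value function is the supremum over admissible policies

$$V_n(x)=\sup E\int_0^\infty e^{-\delta t}\,\frac{c(t)^\gamma}{\gamma}\,dt .$$

Throughout, the coefficients do not depend on $n$ and satisfy

$$\alpha>r\ge0,\quad\sigma>0,\quad0<\gamma<1,\quad\lambda\ge0,\quad0\le\mu<1,\quad\lambda+\mu>0.\tag{A}$$

We put $v_n(\delta)=V_n(1,0,\dots,0)$ and define the critical discount rate

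$$\delta_n=\inf\{\delta>0:\ v_n(\delta)<\infty\}.$$

*Remark 2.1.* Any position with $\mathcal W(x)>0$ can be turned into a positive amount of cash, and can be reached from cash. By homogeneity, $V_n(x)$ is finite if and only if $v_n(\delta)$ is. Since a stock may be left unused, $v_n(\delta)$ and $\delta_n$ are nondecreasing in $n$.

We shall use the constants

$$a=\alpha-r,\quad \nu=\frac{\lambda+\mu}{1-\mu},\quad\kappa=\frac a\nu,\quad g=a+\kappa,\quad\Lambda=\frac{1+\nu}{\nu},\quad\beta=\frac{2\kappa}{\sigma^2},\quad\theta_0=\beta\nu^2 .$$

Note that $g=\Lambda a$ and $\sigma^2/\nu^2=2\kappa/\theta_0$. The letter $C$ and the symbol $O(\cdot)$ refer to positive constants independent of $n$, of the state and of time.

*Remark 2.2.* Assumption (A.1) of [1] reads here $\delta>\gamma\big(r+na^2/(2(1-\gamma)\sigma^2)\big)$. With the data of [1, §6.1] it fails for $n\ge21$. Those data with $\nu=1\%$ give $\beta\approx89$. The range $\beta\le1$ concerns assets whose spread and variance are large compared with their excess return.

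## 3. The critical discount rate.

Set

$$\delta_\infty=\gamma(r+g),\qquad \varepsilon_n=\begin{cases}(\log n)/n&\text{if }\beta>1,\\(\log n)^2/n&\text{if }\beta=1,\\ n^{-\beta}&\text{if }\beta<1,\end{cases}\qquad U(d)=\frac1\gamma\Big(\frac d{1-\gamma}\Big)^{\gamma-1}.$$

For $\beta>1$ set also

$$h=\frac{\beta^2}{\beta^2-1},\qquad\Theta=\frac{2gh}{\theta_0}=\frac{(1+\nu)\sigma^2}{\nu^2}\,\frac{\beta^2}{\beta^2-1}.$$

**THEOREM 3.1.** *Under assumption* (A),

(i) *$\delta_\infty-\delta_n\asymp\varepsilon_n$. In particular, $v_n(\delta)$ is finite for every $n$ if and only if $\delta\ge\delta_\infty$.*

(ii) *If $\beta>1$, then $\delta_\infty-\delta_n\sim\gamma\Theta(\log n)/n$.*

**THEOREM 3.2.** *Under assumption* (A),

(i) *$v_n(\delta_\infty)\asymp\varepsilon_n^{\gamma-1}$. If $\beta>1$, then $v_n(\delta_\infty)\sim U\big(\gamma\Theta(\log n)/n\big)$.*

(ii) *If $\delta_\infty<\delta<\delta_\infty+(1-\gamma)\kappa$, then $v_n(\delta)\to U(\delta-\delta_\infty)$.*

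Both theorems follow from the next two propositions, which are proved in §5 and §6. Denote the discounted wealth at ask prices by

$$Z(t)=e^{-rt}\Big(s_0(t)+(1+\lambda)\sum_{i=1}^ns_i(t)\Big).$$

**PROPOSITION 3.3.** *There exist $\Theta_->0$ and numbers $B_n\le2$ such that, for large $n$ and all $\delta>\delta_\infty-\gamma\Theta_-\varepsilon_n$,*

$$v_n(\delta)\le B_n\,U(\delta-\delta_\infty+\gamma\Theta_-\varepsilon_n).$$

*If $\beta>1$, one can take any $\Theta_-\in(0,\Theta)$, with $B_n\to1$. Moreover, $v_n(\delta)\le U(\delta-\delta_\infty)$ for all $n$ and all $\delta>\delta_\infty$.*

**PROPOSITION 3.4.** *Let $\bar c_n=\frac12n^{-1/2}$ if $\beta\ge1$, and $\bar c_n=n^{-\beta}$ if $\beta<1$.*

(i) *There exists $\Theta_+>0$ with the following property. For large $n$ and every $\bar c\in[0,\bar c_n]$, some admissible policy starting from $(1,0,\dots,0)$ consumes $c(t)=\bar c\,e^{rt}Z(t)$ and satisfies $\mathcal W(s(t))\ge e^{rt}Z(t)/(4n)$ and*

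$$E\log Z(T)\ge(g-\bar c-\Theta_+\varepsilon_n)\,T-C\varepsilon_n\qquad\forall T\ge0.\tag{2}$$

*If $\beta>1$, one can take any $\Theta_+>\Theta$.*

(ii) *For fixed $\bar c\in(0,\kappa)$, such policies exist for large $n$, with $\varepsilon_n$ in* (2) *replaced by some sequence tending to $0$.*

*Proof of Theorems 3.1 and 3.2.* By (2) and Jensen's inequality,

$$v_n(\delta)\ge e^{-C\varepsilon_n}\,\frac{\bar c^{\,\gamma}}\gamma\int_0^\infty e^{-(\delta-\delta_\infty+\gamma\Theta_+\varepsilon_n+\gamma\bar c)t}\,dt.\tag{3}$$

If $\delta<\delta_\infty-\gamma\Theta_+\varepsilon_n$, the integral diverges for small $\bar c>0$. Together with Proposition 3.3 this gives, for large $n$,

$$\gamma\Theta_-\varepsilon_n\le\delta_\infty-\delta_n\le\gamma\Theta_+\varepsilon_n .$$

Since $\delta_n$ is nondecreasing, Theorem 3.1 follows.

The upper bounds in Theorem 3.2 are contained in Proposition 3.3. For the lower bounds, note that $\bar c^{\,\gamma}/(\gamma(d+\gamma\bar c))=U(d)$ when $\bar c=d/(1-\gamma)$. At $\delta=\delta_\infty$, use (3) with $\bar c=\varepsilon_n$ if $\beta\le1$, and with $\bar c=\gamma\Theta_+\varepsilon_n/(1-\gamma)$ if $\beta>1$. For Theorem 3.2(ii), use Proposition 3.4(ii) with $\bar c=(\delta-\delta_\infty)/(1-\gamma)$. □

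## 4. Change of variables.

**4.1. Reduction to a simplex.** As in [1, Remark 4.1], we measure the holdings at bid prices. Put

$$X_i=(1-\mu)e^{-rt}s_i^+,\qquad X_i'=(1-\mu)e^{-rt}s_i^-,\qquad\tilde c=e^{-rt}c,\qquad dM_i=(1-\mu)e^{-rt}d\mathcal M_i .$$

Then $e^{-rt}\mathcal W(s)=Z-\nu\sum_iX_i$, and

$$\begin{cases}dX_i=X_i(a\,dt+\sigma\,dW_i)+dL_i-dM_i,\\ dZ=(1+\nu)\sum_i(X_i-X_i')(a\,dt+\sigma\,dW_i)-\tilde c\,dt-\nu\sum_idM_i,\end{cases}\tag{4}$$

with $L_i$ nondecreasing. The second equation is immediate from (1). For the first, write $X_i-X_i'=P_iN_i$ with $P_i=e^{(a-\sigma^2/2)t+\sigma W_i}$. The process $N_i$ has finite variation and $P_i\,dN_i\ge-dM_i$. The positive part is a nondecreasing 1-Lipschitz map, so $dL_i:=P_i\,d(N_i^+)+dM_i\ge0$.

For $Z>0$ define

$$\zeta_i=\frac{\nu X_i}Z,\qquad q=1-\sum_i\zeta_i=\frac{e^{-rt}\mathcal W(s)}Z,\qquad H=\sum_i\zeta_i^2 .$$

Solvency means that $\zeta$ lies in the simplex $\Delta=\{\zeta\in\mathbb R_+^n:\ q\ge0\}$. In the absence of trades, consumption and short positions, Itô's formula gives

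$$\frac{dZ}Z=g(1-q)\,dt+\Lambda\sigma\sum_j\zeta_j\,dW_j,\tag{5}$$

$$d\zeta_i=\zeta_i\big[-\kappa+gq+\Lambda\sigma^2(\Lambda H-\zeta_i)\big]dt+\sigma\zeta_i\Big(dW_i-\Lambda\sum_j\zeta_j\,dW_j\Big).\tag{6}$$

We therefore introduce the operator

$$\mathcal G_\gamma=\sum_i\zeta_i\big[-\kappa+gq+(1-\gamma)\Lambda\sigma^2(\Lambda H-\zeta_i)\big]\partial_i+\frac{\sigma^2}2\sum_{i,j}\zeta_i\zeta_j\big(1_{i=j}-\Lambda\zeta_i-\Lambda\zeta_j+\Lambda^2H\big)\partial_{ij}.\tag{7}$$

Replacing $\gamma$ by $0$ gives the generator $\mathcal G_0$ of (6). Under (5) and (6), the drift of $Z^\gamma\psi(\zeta)$ is

$$Z^\gamma\big[\gamma(g-\ell)\psi+\mathcal G_\gamma\psi\big],\qquad\text{where }\ \ell=gq+\tfrac12(1-\gamma)\Lambda^2\sigma^2H .\tag{8}$$

Let $D=\sum_i\zeta_i\partial_i$ and

$$\Gamma(F,F')=\sigma^2\sum_j\zeta_j^2(\partial_jF-\Lambda DF)(\partial_jF'-\Lambda DF'),\qquad\Gamma(F)=\Gamma(F,F).$$

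For $\mathcal G=\mathcal G_0$ or $\mathcal G_\gamma$ we have

$$\mathcal G(FF')=F\mathcal GF'+F'\mathcal GF+\Gamma(F,F'),\qquad\mathcal Gf(F)=f'(F)\,\mathcal GF+\tfrac12f''(F)\,\Gamma(F).$$

**4.2. Estimates for the generator.** A single small holding is governed, to leading order, by

$$\mathcal Bf(\xi)=\frac{\sigma^2}2\big(\xi^2f''(\xi)-\beta\xi f'(\xi)\big).$$

This operator commutes with dilations of $\xi$.

**LEMMA 4.1.** *Let $\mathcal G=\mathcal G_0$ or $\mathcal G_\gamma$, and let $J=\sum_i\varphi(\zeta_i)$ with $\varphi$ of class $\mathcal C^2$. The following estimates hold with constants independent of $\varphi$.*

(i) *We have*

$$\Big|\mathcal GJ-\sum_i\mathcal B\varphi(\zeta_i)\Big|\le C\sum_i(q+H+\zeta_i)\big(\zeta_i|\varphi'(\zeta_i)|+\zeta_i^2|\varphi''(\zeta_i)|\big).$$

(ii) *Suppose that $0\le t\varphi'(t)\le2\varphi(t)$ and $0\le t^2\varphi''(t)\le2\varphi(t)$. Then $|\mathcal GJ|+\sqrt{\Gamma(J)}\le CJ$. Where $J>0$, the function $y=q/J$ satisfies*

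$$J\,\mathcal Gy=\kappa+O(q+\sqrt H),\qquad J\sqrt{\Gamma(y)}=\frac\sigma\nu\sqrt H+O(q).\tag{9}$$

*Proof.* Part (i) is read off from (7). In (ii) we have $\sum_j\zeta_j|\partial_jJ|=DJ\le2J$, and the bounds on $\mathcal GJ$ and $\Gamma(J)$ follow. Direct computation gives

$$\mathcal Gq=\kappa+O(q+H),\qquad\sqrt{\Gamma(q)}=\sigma\sqrt H\,|\nu^{-1}-\Lambda q| .$$

The first estimate in (9) now follows from the Cauchy–Schwarz inequality and the identity

$$J\,\mathcal Gy=\mathcal Gq-q\,\frac{\mathcal GJ}J-\frac{\Gamma(q,J)}J+q\,\frac{\Gamma(J)}{J^2}.$$

The second follows from $J\nabla y=\nabla q-q\nabla J/J$, since $\sqrt\Gamma$ is a seminorm of the gradient. □

## 5. Construction of supersolutions.

**5.1. A verification lemma.** The function $Z^\gamma$ is one of the supersolutions used in [1, Lemma 3.4]. We improve it by a factor $1-\gamma u(\zeta)$. Call $u$ *radially convex* if $\sum_{i,j}\zeta_i\zeta_j\partial_{ij}u\ge0$.

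**LEMMA 5.1.** *Let $u\in\mathcal C^2(\Delta)$ be radially convex, with $0\le u\le\bar u\le\frac12$ for a constant $\bar u$. Let $\varepsilon\ge0$, and suppose that in $\Delta$, for all $i$,*

$$\partial_iu\ge0,\qquad\partial_iu-Du\le\tfrac12,\qquad\mathcal G_\gamma u+(1-\bar u)\,\ell\ge\varepsilon.\tag{10}$$

*Then $v_n(\delta)\le U(d)/(1-\bar u)$ whenever $d=\delta-\delta_\infty+\gamma\varepsilon>0$. Moreover, every admissible policy starting from $(1,0,\dots,0)$ satisfies $EZ(T)^\gamma\le2e^{\gamma(g-\varepsilon)T}$.*

*Proof.* Let $\psi=1-\gamma u$ and $\Phi(Z,X)=Z^\gamma\psi(\nu X/Z)$. Since $Du\ge0$ and $\psi\ge1-\bar u\ge\frac12$,

$$\begin{aligned}\partial_Z\Phi&=\gamma Z^{\gamma-1}(\psi+Du)\ge\gamma(1-\bar u)Z^{\gamma-1},\\ \partial_Z^2\Phi&=-\gamma Z^{\gamma-2}\Big[(1-\gamma)(\psi+2Du)+\sum_{i,j}\zeta_i\zeta_j\partial_{ij}u\Big]\le0,\\ \partial_{X_i}\Phi&=-\gamma\nu Z^{\gamma-1}\partial_iu\le0,\\ -\partial_{X_i}\Phi-\nu\partial_Z\Phi&=\gamma\nu Z^{\gamma-1}(\partial_iu-Du-\psi)\le0 .\end{aligned}$$

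Take an admissible policy and add $\epsilon>0$ to the initial cash, so that $Z\ge\epsilon$ at all times. We apply Itô's formula to $\Phi$ along (4).

By the last two inequalities, $dL_i$ and $dM_i$ do not increase $\Phi$. This includes jumps, which follow segments in the convex set $\{X\ge0,\ Z\ge\epsilon+\nu\sum_i X_i\}$. Since $X_iX_i'=0$, the short positions contribute the drift

$$-(1+\nu)a\sum_iX_i'\,\partial_Z\Phi+\tfrac12(1+\nu)^2\sigma^2\sum_i(X_i')^2\,\partial_Z^2\Phi\le0 .$$

By (8) and (10), the remaining drift is

$$\gamma Z^\gamma\big[(g-\ell)\psi-\mathcal G_\gamma u\big]-\tilde c\,\partial_Z\Phi\le\gamma(g-\varepsilon)\Phi-\gamma(1-\bar u)Z^{\gamma-1}\tilde c .$$

Thus $e^{-\gamma(g-\varepsilon)t}\Phi$ is a nonnegative local supermartingale. Next, the definition of $U$ gives

$$\max_{\tilde c\ge0}\big\{\tilde c^{\,\gamma}/\gamma-\gamma U(d)Z^{\gamma-1}\tilde c\big\}=d\,U(d)Z^\gamma .$$

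Hence

$$\frac{U(d)}{1-\bar u}\,e^{-(\delta-\gamma r)t}\,\Phi+\int_0^te^{-\delta t'}\frac{c(t')^\gamma}\gamma\,dt'$$

is also a nonnegative local supermartingale. Initially $\Phi\le(1+\epsilon)^\gamma$. Both assertions follow by taking expectations and letting $\epsilon\to0$. □

**5.2. The dispersion of the holdings.** For $K\ge1$ we truncate the square by $\chi(\xi)=K\xi^2/(K+\xi)$. This function is convex on $\mathbb R_+$ and satisfies

$$\chi\le\min(\xi^2,K\xi),\qquad0\le\chi'\le K,\qquad\chi\le\xi\chi'\le2\chi,\qquad0\le\xi^2\chi''\le2\chi .$$

In the rest of §5, $J=n^{-2}\sum_i\chi(n\zeta_i)$, and the constants $C$ do not depend on $K$. Lemma 4.1(ii) applies to $J$. By the bounds above and Jensen's inequality,

$$\frac{(1-q)^2}{2n}\le J\le\min\Big(H,\frac Kn\Big),\qquad0\le\partial_iJ\le\frac Kn,\qquad J\le DJ\le2J.\tag{11}$$

Let $b=\beta/(1+\beta)$, and let $\Pi$ have the Pareto law $P(\Pi>t)=t^{-1-\beta}$, $t\ge1$. Then $E[b\Pi]=1$. Put $h_K=E\chi(b\Pi)$. By monotone convergence, and because $\chi\ge\xi^2/2$ on $[0,K]$, we have as $K\to\infty$

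$$h_K\uparrow E(b\Pi)^2=h\ \ (\beta>1),\qquad h_K\ge\frac{\log K}C\ \ (\beta=1),\qquad h_K\ge\frac{K^{1-\beta}}C\ \ (\beta<1).\tag{12}$$

The next lemma expresses, in dual form, that purchases alone cannot keep the holdings less dispersed than $b\Pi$.

**LEMMA 5.2.** *There is $f\in\mathcal C^2(\mathbb R_+)$, vanishing on $[0,b]$, with $0\le f'\le CK$ and $0\le\xi f''\le CK$, and there is $m\in[0,K]$, such that*

$$\mathcal Bf(\xi)+\chi(\xi)\ge h_K+m(\xi-1)\qquad\forall\xi\ge0.\tag{13}$$

*Proof.* The function

$$G(\xi)=E\chi(\xi\Pi)=(1+\beta)\,\xi^{1+\beta}\int_\xi^\infty\chi(t)\,t^{-2-\beta}dt$$

is convex, with $0\le G'\le K/b$ and $\xi G'=(1+\beta)(G-\chi)$. Put $m=bG'(b)=E[b\Pi\,\chi'(b\Pi)]$, so that $\chi'(b)\le m\le K$. For $\xi\ge b$ define

$$Q(\xi)=G(\xi)-G(b)-G'(b)(\xi-b),\qquad f'(\xi)=\frac{2\,Q(\xi)}{\sigma^2(1+\beta)\,\xi}.$$

Since $Q(b)=Q'(b)=0$, the function $f$ is $\mathcal C^2$. The bounds on $f'$ and $\xi f''$ follow from $0\le Q/\xi\le Q'\le K/b$. For $\xi\ge b$,

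$$\mathcal Bf=\frac{\xi Q'}{1+\beta}-Q=-\chi+G(b)+bG'(b)(\xi-1),$$

so (13) holds with equality. For $\xi<b$, convexity and the equality at $b$ give

$$\chi(\xi)\ge\chi(b)+m(\xi-b)=h_K+m(\xi-1).\qquad\square$$

For $\omega>0$ define the convex function $u_2=\omega n^{-2}\sum_if(n\zeta_i)$. We have $\sum_i(n\zeta_i-1)=-nq$. Lemmas 4.1(i) and 5.2 therefore yield

$$0\le u_2\le C\frac{\omega K}n,\qquad0\le\partial_iu_2\le C\frac{\omega K}n,\qquad\mathcal G_\gamma u_2\ge\frac{\omega h_K}n-\omega J-C\frac{\omega K}n(q+H).\tag{14}$$

**5.3. The layer near the solvency boundary.** Fix $\eta\in(0,\frac14)$, and suppose that $1\le K\le n^{1/3}$. With $y=q/J$ and $\theta=(1+\eta)\theta_0$, put

$$u_1=\frac{e^{-\theta y}}{K\log n},\qquad y_*=\frac1\theta\log\frac{n^2}{K^3(\log n)^3},\qquad\omega=(1-2\eta)\,g\,y_*.\tag{15}$$

The function $u_1$ extends smoothly by $0$ at $\zeta=0$. Note that $\omega\asymp\log n$ and $J\le n^{-2/3}$. Constants may now depend on $\eta$.

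**LEMMA 5.3.** *For large $n$, the function $u_1$ is radially convex, $\partial_iu_1\ge0$, $\partial_iu_1-Du_1\le C/\log n$, and*

$$\mathcal G_\gamma u_1+(1-2\eta)\,gq\ge\omega J\qquad\text{in }\Delta.\tag{16}$$

*Proof.* We may assume $\zeta\ne0$. We have $\partial_iu_1=\theta u_1(1+y\,\partial_iJ)/J\ge0$. Hence $Du_1\ge\theta u_1(1-q)/J$ and

$$\partial_iu_1-Du_1\le\theta yu_1\,(1+\partial_iJ/J).$$

By (11), $\partial_iJ/J\le8K$ if $q\le\frac12$, and $\partial_iJ/J\le2y$ otherwise. This gives the bound $C/\log n$.

Consider the map $t\mapsto-y(t\zeta)$ at $t=1$. Its first derivative is $(1-q)/J+q\,DJ/J^2\ge1/J$, and its second derivative is $O(1/J)$. So the radial second derivative of $u_1$ is at least $u_1(\theta^2J^{-2}-CJ^{-1})$, which is nonnegative for large $n$.

To prove (16), we start from

$$\mathcal G_\gamma u_1=\frac{\theta u_1}J\Big[\frac\theta{2J}\,J^2\Gamma(y)-J\,\mathcal G_\gamma y\Big].\tag{17}$$

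Suppose first that $q>J^{3/4}$. Then $y>J^{-1/4}$, and by (9),

$$\mathcal G_\gamma u_1\ge-CJ^{-1}e^{-\theta J^{-1/4}}\ge-CJ .$$

Since $q\ge n^{1/6}J$, inequality (16) holds for large $n$.

Suppose now that $q\le J^{3/4}$. As $J\le H$, we have $q\le J^{1/4}\sqrt H$ and $\sqrt H\le(H/J)\sqrt J$. By (9), the bracket in (17) is at least

$$\frac HJ\Big[(1+\eta)\kappa\,(1-CJ^{1/4})-\kappa-C\sqrt J\Big]\ge\frac{\eta\kappa}2$$

for large $n$. In particular $\mathcal G_\gamma u_1\ge0$, and (16) follows when $y\ge y_*$. When $y<y_*$, we use $J\le K/n$ to obtain

$$\mathcal G_\gamma u_1\ge\frac{e^{-\theta y_*}}{CJK\log n}=\frac{K^2(\log n)^2}{Cn^2J}\ge\frac{(\log n)^2}C\,J\ge\omega J .\qquad\square$$

*Proof of Proposition 3.3.* The last assertion is Lemma 5.1 with $u=0$ and $\varepsilon=0$.

Let $\beta<1$. Take $K=n$ and $u=u_2$, with $\omega$ a small constant. We have $J\le H$ and $\ell\ge(q+H)/C$. By (14), the hypotheses of Lemma 5.1 hold with $\bar u=\frac12$ and $\varepsilon=\omega h_n/n$. By (12), $\varepsilon\ge n^{-\beta}/C$.

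Let $\beta\ge1$. Take $u=u_1+u_2$, with $\omega$ as in (15). Since $\omega K/n\to0$, we have $\bar u:=\max u\to0$, and the first two conditions in (10) hold for large $n$. Once $\bar u\le\eta$, adding (14) and (16) gives

$$\mathcal G_\gamma u+(1-\bar u)\ell\ge\frac{\omega h_K}n+\eta gq+\frac{1-\gamma}4\Lambda^2\sigma^2H-C\frac{\omega K}n(q+H)\ge\frac{\omega h_K}n$$

for large $n$. So Lemma 5.1 applies with $\varepsilon=\omega h_K/n$.

If $\beta=1$, choose $K=n^{1/3}$. Then $\varepsilon\ge(\log n)^2/(Cn)$ by (12). If $\beta>1$, keep $K$ fixed. Then

$$\varepsilon\sim\frac{1-2\eta}{1+\eta}\,\frac{2gh_K}{\theta_0}\,\frac{\log n}n .$$

The coefficient is arbitrarily close to $\Theta$ when $\eta$ is small and $K$ is large. □

## 6. A nearly optimal policy.

**6.1. Description of the policy.** Fix $\eta\in(0,\frac14)$. In this section $\theta=(1-\eta)\theta_0$ and $k=(2+\eta)/\theta$. Let $H_0>0$ be a small constant, and define

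$$z=\frac qH-k\log\frac1H,\qquad\mathcal O=\{\zeta\in\Delta:\ H<H_0,\ \ H<q<H^{3/4}\}.$$

In $\overline{\mathcal O}$ we have $q\le\frac12$, hence $H\ge1/(4n)$. Also $q$, $H$ and each $\zeta_i$ are at most $\sqrt H$. If $\beta\ge1$, then $\bar c\le\bar c_n\le\sqrt H$ as well.

For large $n$, the intermediate value theorem gives a point $\zeta^\circ$ with equal coordinates, $q\in(0,\frac12)$ and $z=0$. At this point $H\le1/n$ and $q=kH\log(1/H)$, so $\zeta^\circ\in\mathcal O$.

Let $\bar\xi_1,\dots,\bar\xi_n$ be continuous adapted processes, called targets, with

$$0\le\bar\xi_i\le K,\qquad\sum_i\bar\xi_i\ge(1+\eta/2)\,n,\tag{18}$$

where $K$ is now a constant independent of $n$ and $H_0$. If $\beta\le1$ we take $\bar\xi_i=2$. For $\beta>1$ the targets are chosen in §6.3. Put

$$\xi_i=n\zeta_i,\qquad\pi_i=\frac{(\bar\xi_i-\xi_i)^+}{\sum_j(\bar\xi_j-\xi_j)^+},\qquad\rho(z)=2\kappa\min(z^+,1).$$

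The denominator of $\pi_i$ is at least $\eta n/2$, and $\pi_i=0$ unless $\zeta_i\le K/n$. The policy has three rules.

1. At time $0$, buy the portfolio $\zeta^\circ$. This leaves $Z=1$.
2. While $\zeta\in\mathcal O$, sell nothing, consume $\tilde c=\bar cZ$, and buy at the rates $dL_i=\nu^{-1}Z\rho(z)\pi_i\,dt$.
3. When $\zeta$ leaves $\mathcal O$, sell all stocks and buy $\zeta^\circ$ again. We call this a restart. It multiplies $Z$ by $q$, which is at least $H$.

Between restarts, $\zeta$ solves an equation with bounded Lipschitz coefficients in $\overline{\mathcal O}$, and its coordinates stay positive. The drift of $F(\zeta)$ is then $\mathcal HF$, where

$$\mathcal H=\mathcal G_0+\bar cD+\rho(z)\sum_i\pi_i\partial_i .$$

We show below that the restart times $\tau_1<\tau_2<\cdots$ do not accumulate. Since $q\ge1/(4n)$ at all times, the policy is then admissible and $\mathcal W(s)\ge e^{rt}Z/(4n)$.

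**6.2. Two Lyapunov functions.** In the next two lemmas, $H_0$ is small, $n$ is large, and the constants do not depend on $H_0$. Put $\Psi=\cosh(\theta z)$ and $F_1=H^2\Psi$.

**LEMMA 6.1.** *In $\overline{\mathcal O}$ we have $\mathcal HF_1\le-H\Psi/C+CH$. Moreover $F_1(\zeta^\circ)\le n^{-2}$, and $F_1\ge1+\log(1/H)$ at the points where $q=H$ or $q=H^{3/4}$.*

*Proof.* We have $H\,Dz=O(1)$ and

$$H\,\partial_iz=-1-2\zeta_i(q/H-k)=-1+O(H^{1/4}).$$

Lemma 4.1(ii), applied with $J=H$, shows that $\mathcal G_0\log H$ and $\Gamma(\log H)$ are bounded. With (9) we obtain

$$H\,\mathcal Hz=\kappa-\rho(z)+O(H^{1/4}+\bar c),\qquad H\,\Gamma(z)=\frac{2\kappa}{\theta_0}+O(H^{1/4}).$$

For $|z|\ge1$ we have $(\kappa-\rho(z))\sinh(\theta z)=-\kappa|\sinh(\theta z)|\le-\kappa(\Psi-1)$. For $|z|\le1$, $\Psi$ is bounded. Since $\theta/\theta_0=1-\eta$, it follows that

$$H\,\mathcal H\Psi\le\big(-\eta\theta\kappa+C(H^{1/4}+\bar c)\big)\Psi+C .$$

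Purchases add at most $4\kappa K/n\le CH$ to $\mathcal HH$. Hence $|\mathcal H(H^2)|\le CH^2$. Also $|\Gamma(H^2,\Psi)|\le CH^{3/2}\Psi$. The product rule now gives the first assertion.

At $\zeta^\circ$ we have $\Psi=1$ and $H\le1/n$. If $q=H$, then $F_1\ge\frac12e^{-\theta}H^{-\eta}$, because $\theta k=2+\eta$. If $q=H^{3/4}$, then $z\ge\frac12H^{-1/4}$ and $F_1\ge\frac12H^2\exp(\frac\theta2H^{-1/4})$. Both bounds exceed $1+\log(1/H)$ when $H_0$ is small. □

Let $p=2$ if $\beta\ge1$. If $\beta<1$, fix $p$ with $1+\beta<p<\min(2,1+2\beta)$. We define $F_2=\sum_i\varphi(\zeta_i)$, a sequence $m_n$ and an exponent $j$ by the following table.

| | $\varphi(t)$ | $m_n$ | $j$ |
|---|---|---|---|
| $\beta>1$ | $t^2$ | $1/n$ | $1$ |
| $\beta=1$ | $t^2\log(1/t)$ | $(\log n)/n$ | $3/4$ |
| $\beta<1$ | $t^{1+\beta}-t^p$ | $n^{-\beta}$ | $\beta$ |

**LEMMA 6.2.** *At the points of $\overline{\mathcal O}$ with positive coordinates, $\mathcal HF_2\le-H^{p/2}/C+Cm_n$ and $F_2\ge H/2$. Moreover $F_2(\zeta^\circ)\le Cm_n$.*

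*Proof.* We have $\mathcal B\varphi=-c_0t^p$, where $c_0>0$ equals $\sigma^2(\beta-1)$, $\sigma^2$ and $\frac12\sigma^2p(p-1-\beta)$ in the three cases. Since $p\le2$, this gives $\sum_i\mathcal B\varphi(\zeta_i)\le-c_0H^{p/2}$.

Next, $t|\varphi'|+t^2|\varphi''|\le Ct^{1+j}$ on $(0,1]$, and $\sum_i\zeta_i^{1+j}\le H^j$ by Hölder's inequality. The error in Lemma 4.1(i) is thus at most $CH^{1/2+j}$. As $\frac12+j>\frac p2$, it is absorbed when $H_0$ is small.

The term $\bar cDF_2\le C\bar cH^j$ is at most $CH^{1/2+j}$ if $\beta\ge1$, and at most $Cm_n$ if $\beta<1$. Finally, $\varphi'\le Cm_n$ on $(0,K/n]$. This bounds both the purchase term and $F_2(\zeta^\circ)$ by $Cm_n$. The inequality $F_2\ge H/2$ holds because $\varphi(t)\ge t^2/2$ for small $t$. □

We now fix $H_0$, subject also to (22) below if $\beta>1$, and let the constants depend on it. Put $F=F_1+BF_2$ with a large constant $B$. By the two lemmas, for large $n$,

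$$\mathcal HF\le-(H\Psi+H^{p/2})/C+Cm_n,\qquad F(\zeta^\circ)\le Cm_n\le\tfrac12 .$$

Moreover $F\ge1+\log(1/H)$ at every exit point of $\mathcal O$. On the face $H=H_0$ this follows from $F\ge BH_0/2$. So each restart lowers $F$ by at least $\frac12+\log(1/H)$.

Apply Itô's formula to $F\ge0$ up to time $T\wedge\tau_N$. For fixed $n$ the stochastic integrands are bounded. Letting $N\to\infty$, we obtain

$$E\int_0^T(H\Psi+H^{p/2})\,dt+E\sum_{\tau_l\le T}\Big(1+\log\frac1{H(\tau_l^-)}\Big)\le Cm_n(T+1).\tag{19}$$

The bound on the sum, which holds uniformly in $N$, also shows that the restart times do not accumulate.

Between restarts, the drift of $\log Z$ is $g-\bar c-gq-\frac12\Lambda^2\sigma^2H$, by (5). Furthermore

$$q=kH\log(1/H)+Hz\le kH\log(1/H)+H\Psi/\theta .$$

A restart lowers $\log Z$ by at most $\log(1/H)$. Hence (19) gives

$$E\log Z(T)\ge(g-\bar c)T-gk\,E\int_0^TH\log\frac1H\,dt-Cm_n(T+1).\tag{20}$$

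If $\beta<1$, then $H\log(1/H)\le CH^{p/2}$. If $\beta\ge1$, then $H\log(1/H)\le H\log(4n)$. In each case, (19) and (20) prove (2) for some constant $\Theta_+$.

**6.3. The exact constant for $\beta>1$.** We derive the targets from independent geometric Brownian motions reflected at the floor $(1+\eta)b$:

$$\hat\xi_i(t)=(1+\eta)\,b\,\max_{0\le t'\le t}\exp\Big(\sigma\big(W_i(t)-W_i(t')\big)-\big(\kappa+\tfrac12\sigma^2\big)(t-t')\Big).$$

They satisfy $d\hat\xi_i=\hat\xi_i(-\kappa\,dt+\sigma\,dW_i)+dR_i$, with $R_i$ continuous and nondecreasing.

The all-time maximum of $\sigma W_1(t)-(\kappa+\frac12\sigma^2)t$ is exponential with parameter $1+\beta$. By time reversal, the law of $\hat\xi_i(t)$ therefore increases stochastically to that of $(1+\eta)b\Pi$. Consequently $E\hat\xi_i(t)^2\le(1+\eta)^2h$. Since $E[b\Pi]=1$, there are also constants $K'$ and $t_0$ such that

$$E\big[\hat\xi_i(t)\wedge K'\big]\ge1+\eta/2\qquad\forall t\ge t_0 .$$

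Define

$$S=\Big(1+\frac\eta2-\frac1n\sum_i\hat\xi_i\wedge K'\Big)^+,\qquad\bar\xi_i=\hat\xi_i\wedge K'+S .$$

Then $S\le2$, and (18) holds with $K=K'+2$. By independence, $ES(t)\le K'/\sqrt n$ for $t\ge t_0$.

Let $e_i=(\xi_i-\hat\xi_i)^+$ and $Y=n^{-1}\sum_ie_i^2$. Note that $e_i\le\xi_i$, and that $e_i\le S$ whenever $\pi_i>0$. Between restarts, (6) gives

$$d(\xi_i-\hat\xi_i)=(\xi_i-\hat\xi_i)(-\kappa\,dt+\sigma\,dW_i)+\xi_i\Big(O(\sqrt H)\,dt-\Lambda\sigma\sum_l\zeta_l\,dW_l\Big)+n\rho\pi_i\,dt-dR_i .$$

Where $e_i>0$, the quadratic variation has density at most $\sigma^2(e_i^2+\Lambda^2\xi_i^2H)$. Itô's formula applies to $x\mapsto(x^+)^2$, whose derivative is Lipschitz, and the terms $dR_i$ only lower $Y$. Since $n^{-1}\sum_i\xi_i^2=nH$, the drift of $Y$ is at most

$$-(2\kappa-\sigma^2)\,Y+C_1\sqrt{H_0}\;nH+4\kappa S,\tag{21}$$

where $C_1$ depends only on the coefficients in (A). Here $2\kappa-\sigma^2>0$ because $\beta>1$. The additional requirement on $H_0$ is

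$$(1+1/\eta)\,C_1\sqrt{H_0}\le\eta\,(2\kappa-\sigma^2).\tag{22}$$

At time $0$ and after each restart we have $\xi_i\le1$, so $Y\le1$. By (19), the expected number of restarts up to time $T$ is at most $C(T+1)/n$. Put $I=E\int_0^TnH\,dt$, which is finite. Integrating (21) gives

$$(2\kappa-\sigma^2)\,E\int_0^TY\,dt\le C+\frac{CT}{\sqrt n}+C_1\sqrt{H_0}\,I .$$

On the other hand, $\xi_i\le\hat\xi_i+e_i$ implies

$$nH\le\frac{1+\eta}n\sum_i\hat\xi_i^2+\Big(1+\frac1\eta\Big)Y .$$

These two inequalities and (22) yield, for large $n$,

$$(1-\eta)\,I\le(1+\eta)^4hT+C.\tag{23}$$

*Proof of Proposition 3.4.* Except for the value of $\Theta_+$ when $\beta>1$, part (i) was proved in §6.2. Let $\beta>1$, and insert (23) and $\log(1/H)\le\log(4n)$ into (20). Since $m_n=o(\varepsilon_n)$, inequality (2) holds for any

$$\Theta_+>\frac{(2+\eta)(1+\eta)^4}{(1-\eta)^2}\,\frac{gh}{\theta_0}.$$

The right-hand side tends to $\Theta$ as $\eta\to0$.

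For (ii), observe that $\mathcal G_0+\bar cD$ is the operator $\mathcal G_0$ with $\kappa$ replaced by $\kappa'=\kappa-\bar c>0$, the constants $g$ and $\Lambda$ being unchanged. Lemma 4.1 and the estimates of §6.1 and §6.2 use no relation between $\kappa$ and $g$. They therefore apply with $\kappa'$, $\beta'=2\kappa'/\sigma^2$, $\theta_0'=\beta'\nu^2$ and the targets $\bar\xi_i=2$, with no separate term $\bar cD$ in $\mathcal H$. This gives (2) with the sequence $\varepsilon_n$ that corresponds to $\beta'$. □

## 7. The problem without consumption.

The same estimates apply to the growth criterion of Taksar, Klass and Assaf [17], here with borrowing allowed. Define

$$G_n=\sup\ \liminf_{T\to\infty}\frac1T\,E\log\mathcal W(s(T)),$$

where the supremum is over admissible policies with $c=0$ starting from $(1,0,\dots,0)$.

**COROLLARY 7.1.** *Under assumption* (A), *$r+g-G_n\asymp\varepsilon_n$. If $\beta>1$, then $r+g-G_n\sim\Theta(\log n)/n$.*

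*Proof.* Proposition 3.4(i) with $\bar c=0$ gives $G_n\ge r+g-\Theta_+\varepsilon_n$. Conversely, $\mathcal W(s(T))\le e^{rT}Z(T)$ and $E\log Z(T)\le\gamma^{-1}\log EZ(T)^\gamma$. The last assertion of Lemma 5.1, applied to the functions $u$ from the proof of Proposition 3.3, gives $G_n\le r+g-\Theta_-\varepsilon_n$. □

*Remark 7.2.* For $\beta\le1$ our results give only orders of magnitude. We have not proved that $(\delta_\infty-\delta_n)/\varepsilon_n$ converges in that range.
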